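# The Limits of Markov Modelling for Queues with Correlated Service Times: Feedforward Networks of $M_D$ Servers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thapa and Zhao showed that a queue with two Marshall–Olkin dependent servers is Markovian and has a geometric stationary distribution. We ask how far such an explicit solution extends to networks. Fix a stable, connected, feedforward Jackson network with at least two single-server nodes. Make its servers Marshall–Olkin dependent, keeping their marginal rates and leaving each a positive rate of completing alone. For two nodes in tandem, we express the stationary generating function through the Weierstrass function. For every other such network, of any size, we prove that the generating function is not differentially algebraic for almost every choice of the dependence. For two nodes, we also prove that no positive dependence permits a finite sum of geometric terms.

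## 1 Introduction

### 1.1 Motivations

Jackson's theorem [12] gives a product of geometric distributions for a network of independent exponential servers. Independence is doubtful when servers share a power supply, a controller or a communication link. In 1977, Mitchell, Paulson and Beswick [17] predicted that a Markovian treatment of dependent service times would probably be intractable.

Thapa and Zhao [21] answered this prediction for a single queue. In their $M/M_D/2$ model, services are completed by the individual and common shocks of Marshall and Olkin [14], and the stationary distribution is geometric outside a few boundary states. They expected the approach to carry over to other systems of dimension two and higher. The Markov property does carry over. The question is whether the explicit solution does.

To exclude an explicit solution, one must fix a class of formulas. We take the *differentially algebraic* (D-algebraic) functions, which are the solutions of polynomial differential equations. In one variable, this class contains the elementary, Bessel, hypergeometric, elliptic and theta functions. It is closed under arithmetic, composition, inversion and indefinite integration.

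### 1.2 Literature review

Bu, Thapa and Zhao [3] extended [21] to $c$ servers sharing one queue, where the tail remains geometric. We use their shock construction. As in both papers, our dependence is between servers. It differs from the dependence studied in [17], which is between the successive service times of one customer.

Two-dimensional queues are usually treated by the methods of Fayolle, Iasnogorodski and Malyshev [7]. Examples are the parallel queues of Flatto and Hahn [9] and the coupled tandem of Resing and Örmeci [18]. Finite sums of geometric terms were studied by Chen, Boucherie and Goseling [4], and their Brownian analogue by Dieker and Moriarty [5].

Dreyfus, Hardouin, Roques and Singer [6] proved that many series counting quadrant walks are not D-algebraic, using the theory of [10]. Hardouin and Singer [11] related this question to elliptic surfaces. In the solvable cases, Bernardi, Bousquet-Mélou and Raschel [1] obtained formulas from Tutte's invariants.

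The closest result is that of Bousquet-Mélou, Elvey Price, Franceschi, Hardouin and Raschel [2], who classified the stationary distributions of reflected Brownian motion in a wedge. All of these classifications are two-dimensional. We know of none for queueing networks of arbitrary size.

### 1.3 Main contributions in this paper

The main contribution is a dichotomy (Theorem 4). Among stable, connected, feedforward Jackson networks with at least two nodes, only the two-node tandem stays D-algebraic under dependence. For each of the others, the generating function fails to be D-algebraic for almost every Marshall–Olkin dependence with the given marginal rates. The Jackson network itself need not be generic. In particular, the result covers three identical servers in series.

We solve the exceptional tandem explicitly (Theorem 2). For connected two-node feedforward networks, we also show that the generating function is not rational for any positive dependence (Theorem 1). Throughout, each server has a positive individual shock rate.

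The two-dimensional tools are adapted from [1, 2, 6, 7]. Two further steps are needed. The first is to control the kernel curve as the dependence varies over an arbitrary fixed network. The second is to extract a two-dimensional obstruction from a larger network. For servers in series, this obstruction appears when the first queue is very long.

### 1.4 Organization of the paper

Section 2 defines the networks and the class of formulas. Section 3 sets up a two-node model, and Section 4 studies its stationary distribution. Section 5 proves the impossibility results. Section 6 contains concluding remarks.

## 2 Networks with dependent service times

### 2.1 The model

A *feedforward Jackson network* has $J$ single-server nodes with unlimited waiting room, external Poisson arrival rates $\lambda_i\ge0$, service rates $m_i$, and routing probabilities $p_{ij}$ whose graph has no directed cycle. The throughputs solve $\Lambda_j=\lambda_j+\sum_i\Lambda_ip_{ij}$. We always assume
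$$0<\rho_i=\Lambda_i/m_i<1 .$$
The network is *connected* if its underlying undirected graph is. It is a *line* if arrivals enter only at node 1 and $p_{i,i+1}=1$ for $i<J$. The *tandem* is the line with $J=2$.

Each nonempty set $S$ of servers receives shocks from an independent Poisson process of rate $\mu_S$. At a shock, every server in $S$ that was busy just before it completes its service. The customers released are routed independently. To keep the marginal rates fixed, we let $\mu$ range over the convex set
$$\mathcal D=\Big\{(\mu_S)_{|S|\ge2}:\ \mu_S\ge0,\quad \mu_i:=m_i-\sum_{S\ni i,\,|S|\ge2}\mu_S>0\ \text{ for all } i\Big\}.$$
The point $\mu=0$ is the Jackson network. The queue lengths $(N_1,\dots,N_J)$ form an irreducible Markov chain, with generator $Q_\mu$.

**Lemma 2.1.** *The chain is positive recurrent for every $\mu\in\mathcal D$. Near each point of $\mathcal D$, every stationary probability $\pi_\mu(n)$ is a convergent power series in $\mu$.*

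*Proof.* We use a smoothed maximum of linear functions (compare [8]). Define $\gamma_i$ and $v_i(n)$ by
$$\gamma_i=1+\sum_k\gamma_kp_{ki},\qquad \gamma_iv_i=n_i+\sum_k\gamma_kv_kp_{ki}.$$
For every $\mu$, the mean drift of $\gamma_iv_i$ is $\Lambda_i-m_i\mathbf 1\{n_i>0\}$. If $n_i=0$, then $v_i\le(1-1/\gamma_i)\max_kv_k$.

Jumps and rates are bounded uniformly in $\mu$. Take $V=\sum_ie^{\eta v_i}$ with $\eta>0$ small. A term with $n_i>0$ has drift at most $-ce^{\eta v_i}$, for some $c>0$. The other terms and their drifts are $o(V)$ as $|n|\to\infty$. Hence $Q_\mu V\le-cV/2$ outside a finite set, which gives positive recurrence.

Let $\Pi_\mu$ be the uniformized transition matrix, with a common sufficiently large rate. By the drift inequality and [16, Theorems 15.0.1 and 16.0.1], $\Pi_\mu^k-\mathbf 1\pi_\mu$ tends to zero geometrically in the $V$-weighted operator norm. So $\mathcal Z=\sum_{k\ge0}(\Pi_\mu^k-\mathbf 1\pi_\mu)$ is bounded, and
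$$\pi_{\mu'}-\pi_\mu=\pi_{\mu'}(\Pi_{\mu'}-\Pi_\mu)\mathcal Z .$$
The operator $\Pi_{\mu'}-\Pi_\mu$ is bounded and linear in $\mu'-\mu$. Iterating the identity gives the power series. ∎

We write $P_\mu(z)=\sum_n\pi_\mu(n)z_1^{n_1}\cdots z_J^{n_J}$.

### 2.2 Differentially algebraic functions

**Definition 2.1.** A power series $P$ is *D-algebraic* if, for each $j$, there is a nonzero polynomial $\Phi$ with
$$\Phi(z,P,\partial_jP,\dots,\partial_j^dP)=0 .$$
The equation has *complexity at most $d$* if also $\deg\Phi\le d$. Let $\mathcal A_d$ be the set of one-variable series that satisfy an equation of complexity at most $d$.

**Properties 1.**

1. The set $\mathcal A_d$ is closed under scalar multiplication and coefficientwise limits. For limits, normalize the polynomials $\Phi$ and pass to a convergent subsequence.
2. Suppose $P$ satisfies an equation of complexity at most $d$ in $z_j$. Fixing the other variables inside a polydisc of convergence gives a series in $\mathcal A_d$. Indeed, the specialized $\Phi$ is nonzero on a dense set, and (1) covers the remaining values.
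3. By (1) and (2), the marginals of a D-algebraic probability generating function are D-algebraic.

**Lemma 2.2.** *If $P_\mu$ is not D-algebraic for one $\mu\in\mathcal D$, then it is not D-algebraic for Lebesgue-almost every $\mu\in\mathcal D$.*

*Proof.* Suppose $P_{\mu^*}$ satisfies no equation in $z_j$, and fix $d$. The monomials of degree at most $d$ in $z,P_\mu,\dots,\partial_j^dP_\mu$ are finitely many power series. They are linearly independent at $\mu^*$, so some maximal minor of their coefficient matrix is nonzero there.

This minor is a polynomial in finitely many $\pi_\mu(n)$. By Lemma 2.1, it is continuous on $\mathcal D$ and analytic in the interior. Its zero set is therefore null. Take the union over $d$. ∎

## 3 The two-node model

We need a model slightly larger than a two-node network. It has arrival rates $\lambda_1>0$ and $\lambda_2\ge0$, routing probability $p=p_{12}\in(0,1]$ with $q=1-p$, and shock rates $\mu_1,\mu_2>0$ and $\nu=\mu_{12}\ge0$.

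In addition, events of rate $\kappa\ge0$ bring an arrival to node 1 and simultaneously complete the service, if any, at node 2. We assume $\nu\kappa=0$. The case $\kappa>0$ will be used only for lines with three or more nodes. Put
$$\Lambda_1=\lambda_1+\kappa,\qquad \Lambda_2=\lambda_2+p\Lambda_1,\qquad m_1=\mu_1+\nu,\qquad m_2=\mu_2+\nu+\kappa,$$
and assume $\rho_i=\Lambda_i/m_i<1$. The drift argument of Lemma 2.1 gives positive recurrence. Node 1 is an $M/M/1$ queue, so $P(x,y)=E[x^{N_1}y^{N_2}]$ converges for $|x|<1/\rho_1$ and $|y|\le1$.

### 3.1 Functional equation

Let $\theta=\lambda_1+\lambda_2+\mu_1+\mu_2+\nu+\kappa$ and $u=(q+py)/x$. The *kernel* is
$$\begin{aligned}H(x,y)&=(\lambda_1y+\kappa)x^2+B(y)x+(q+py)(\mu_1y+\nu)\\&=(\lambda_2x+p\mu_1)y^2+\tilde B(x)y+\kappa x^2+\mu_2x+q\nu,\end{aligned}$$
where $B(y)=\lambda_2y^2-\theta y+\mu_2$ and $\tilde B(x)=\lambda_1x^2-\theta x+q\mu_1+p\nu$. Define
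$$F(x)=P(x,0),\qquad G(y)=\frac{\mu_1y+\nu}{y-1}P(0,y)+\nu P(0,0),\qquad M(y)=P(1,y).$$

A completion at node 1 multiplies $x^{N_1}y^{N_2}$ by $u$ on average, and a completion at node 2 multiplies it by $1/y$. For an idle server, the factor is replaced by 1. Summing the balance equations gives
$$H(x,y)P(x,y)+(y-1)\Big[(x-q-py)G(y)+x(\mu_2+\nu u+\kappa x)F(x)\Big]=0. \tag{3.1}$$
At points of $H=0$ with $|x|<1/\rho_1$ and $|y|<1$, we obtain
$$G(y)=R\,F(x),\qquad R=\frac{\mu_2+\nu u+\kappa x}{u-1}. \tag{3.2}$$
Setting $x=1$ in (3.1) gives
$$\big((\lambda_2+p\mu_1)y-\kappa-\mu_2-q\nu\big)M(y)+p(1-y)G(y)+\big(\mu_2+\kappa+\nu(q+py)\big)F(1)=0. \tag{3.3}$$
Thus $M$ is rational, or D-algebraic, exactly when $G$ is.

### 3.2 The kernel curve

Let $\mathcal E$ be the projective cubic $H=0$. It contains the points at infinity $X$ and $Y$ of the horizontal and vertical lines, and the points
$$U=(0,-q/p),\qquad A_1=(1,1),\qquad A_3=(1/\rho_1,1).$$
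The line $u=1$ meets $\mathcal E$ in $U$, $A_1$ and a third point $A_2$, whose ordinate is $(m_2-p\kappa)/(\Lambda_2-p\kappa)>1$.

**Lemma 3.1.** *The cubic $\mathcal E$ is smooth. It has a parametrization by $\omega\in\mathbb C/(\mathbb Z+iT\mathbb Z)$, with $T>0$, and there are numbers $0<t<b<1$ and $0<\alpha<b/2$ with the following properties.*

1. *We have $y(-\omega)=y(\omega)$, $x(t-\omega)=x(\omega)$ and $u(b-\omega)=u(\omega)$.*
2. *On the real axis, $x$ and $y$ are positive. The function $y$ increases on $[0,\frac12]$, $x$ on $[\frac t2,\frac{t+1}2]$, and $u$ on $[\frac{b-1}2,\frac b2]$.*
3. *The points $A_1,A_2,A_3$ lie at $\alpha<b-\alpha<1-\alpha$. On the real axis, $R$ has no zeros, and its only poles are simple poles at $A_1$ and $A_2$.*
4. *The divisor classes $\tau=X-Y$, $\sigma=X-U$ and $\delta=A_1-A_3$ correspond to $t$, $b$ and $2\alpha$.*
5. *If $\nu>0$, then $b>1-t$.*

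*Proof.* **Step 1: Branch points.** Let $\Delta(y)$ and $\tilde\Delta(x)$ be the discriminants of the two quadratic forms of $H$. We have $H(x,1)=(x-1)(\Lambda_1x-m_1)$, so $\Delta(1)>0$. Also $\Delta(0)=\mu_2^2>0$, and $\Delta<0$ at each positive zero of $B$.

One zero of $B$ lies in $(0,1)$. If $\lambda_2>0$, a second lies in $(1,\infty)$. If $\lambda_2=0$, then $\Delta$ is a cubic with negative leading coefficient. So the branch points of $y$ are
$$0<y_1<y_2<1<y_3<y_4\le\infty,$$
with $B<0$ on $[y_2,y_3]$ and $B>0$ on $(0,y_1]\cup[y_4,\infty)$. Hence $\mathcal E$ is irreducible of genus one, and therefore smooth.

Take any $r\in(1,1/\rho_1)$. Since $H(r,1)<0$, we have $\tilde B(r)<0<\tilde\Delta(r)$. Also $\tilde\Delta(0)=(q\mu_1-p\nu)^2\ge0$, and $\tilde\Delta<0$ at each positive zero of $\tilde B$. One such zero exceeds $r$. Another lies in $(0,r)$ unless $q=\nu=0$, in which case $\tilde\Delta<0$ just to the right of 0. So the zeros of $\tilde\Delta$ satisfy
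$$0\le x_1<x_2<r<x_3<x_4,$$
and $\tilde B<0$ on $[x_2,x_3]$.

**Step 2: Parametrization.** Integrate a real multiple of $dy/H_x=-dx/H_y$ from the point over $y_2$. This identifies $\mathcal E$ with a rectangular torus, which we scale to have real period 1. The function $y$ is even. The real axis covers $[y_2,y_3]$, the imaginary axis covers $[y_1,y_2]$, and the other real points have $\operatorname{Im}\omega=T/2$.

By the sign of $B$, the points with $x,y>0$ are exactly those on the real axis. Choose the sign of $\omega$ so that $x(\omega)<x(-\omega)$ on $(0,\frac12)$.

The functions $x$ and $u$ are the projections from $Y$ and $U$, so they have degree two. Each is symmetric about any of its critical points and has two critical points per real period.

Comparing $\omega$ with $-\omega$ places the minimum of $x$ and the maximum of $u$ in $[0,\frac12]$. The endpoints are excluded, because there $y'=0$ and hence $x'\neq0$. Call these two extremal points $t/2$ and $b/2$. Then $x(t/2)=x_2$. On $(0,t/2]$ we have $y'>0\ge x'$, so $u'>0$ there and $b>t$. This proves (1) and (2).

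**Step 3: Special points.** The points $A_1$ and $A_3$ lie at $\alpha$ and $-\alpha$ for some $\alpha\in(0,\frac12)$. Then $A_2$ lies at $b-\alpha$. Its ordinate exceeds 1, so $\alpha<b-\alpha<1-\alpha$. The numerator of $R$ is positive on the real axis, which gives (3).

Three collinear points of $\mathcal E$ have a constant sum. Horizontal lines, vertical lines and lines through $U$ give $X\equiv Y+t\equiv U+b$. This proves (4).

Finally, let $\nu>0$, so that $\kappa=0$. The product of the two roots in $x$ gives
$$u(-\omega)=x(\omega)\,\frac{\lambda_1y(\omega)}{\mu_1y(\omega)+\nu}.$$
At $\omega=(1+t)/2$ we have $x'=0$ and $y'<0$. Hence $u'((1-t)/2)>0$, and (2) gives $1-t<b$. ∎

### 3.3 Analytic continuation

The next lemma follows the method of [7, Chapter 3].

**Lemma 3.2.** *There is a meromorphic function $f$ on $\mathbb C$, of period $iT$, such that $f=F(x)$ near $t/2$ and $Rf=G(y)$ near $0$. It satisfies*
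$$f(t-\omega)=f(\omega),\qquad f(\omega+t)=h(\omega)f(\omega),\qquad h(\omega)=\frac{R(\omega)}{R(-\omega)}. \tag{3.4}$$
*It has no zero or pole in the real interval $(-\alpha,t+\alpha)$.*

*Proof.* Work on the cylinder $\mathbb C/iT\mathbb Z$. Fix $r\in(1,1/\rho_1)$ and $s\in(y_2,1)$ with $H(r,s)<0$.

Each of the sets $\{|y|<s\}$, $\{|y|<1\}$ and $\{|x|<r\}$ in $\mathcal E$ is a double cover of a disc with two branch points, hence an annulus. The first two lift to annuli $\mathcal Y_s\subset\mathcal Y_1$ around the imaginary axis. The third lifts to an annulus $\mathcal X$ around the line $\operatorname{Re}\omega=t/2$, which covers $[x_1,x_2]$.

The polynomial $H+\theta xy$ has nonnegative coefficients, so $|H+\theta xy|<|\theta xy|$ when $|x|=r$ and $|y|=s$. By Rouché's theorem, $|x|<r$ on one boundary curve $\Gamma$ of $\mathcal Y_s$, and $|x|>r$ on the other, which is $-\Gamma$. The curve $\Gamma$ crosses the real axis in $(0,\frac12)$. By Lemma 3.1(2), it lies in $\mathcal X$. The curve $-\Gamma$ lies to the left of $\mathcal X$.

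Let $\mathcal F$ be the closed region between $-\Gamma$ and $t-\Gamma\subset\mathcal X$. A point of $\mathcal F$ outside $\mathcal X$ is to the left of $\mathcal X$, so it lies between $-\Gamma$ and $\Gamma$. Therefore $\mathcal F\subset\mathcal X\cup\mathcal Y_1$.

Put $f=F(x)$ on $\mathcal X$ and $f=G(y)/R$ on $\mathcal Y_1$. These definitions agree by (3.2). For $\omega$ near $-\Gamma$,
$$f(\omega+t)=f(-\omega)=\frac{G(y(\omega))}{R(-\omega)}=h(\omega)f(\omega).$$
The translates $\mathcal F+nt$ tile the cylinder, so this equation continues $f$ meromorphically. The identity theorem gives (3.4) everywhere.

On $(-\alpha,\alpha)$ we have $0<y<1$ and $G(y)<0$, so $f$ is finite and nonzero. By symmetry, the same holds on $(t-\alpha,t+\alpha)$. Between $\alpha$ and $t-\alpha$, endpoints included, $0<x\le1$ and $f=F(x)>0$. ∎

## 4 Stationary distribution of the two-node model

In this section, $\kappa=0$ and $\nu=\mu_{12}>0$.

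### 4.1 The geometric solution does not survive

**Theorem 1.** *For every two-node model with $\kappa=0$ and $\mu_{12}>0$, the generating function $M$ of the second queue is not rational. In particular, the stationary distribution is not a finite sum of geometric terms.*

*Proof.* Suppose $M$ is rational. Then $G$ is rational, and $f$ has period 1.

Let $D$ be the sum of the orders of $f$ over $[0,1)$. It is even, because $\omega\mapsto t-\omega$ pairs the points modulo 1, and $f$ has even order at the fixed points. Let $K(c)$ be the sum of the orders of $f$ over $[c,c+t)$. Then
$$\int_0^1K(c)\,dc=tD .$$

By Lemma 3.2, $K=0$ on $(-\alpha,\alpha)$. By (3.4), $K$ jumps at each point by the order of $h$ there. In $(0,1)$, the jumps are $-1$ at $\alpha$ and $b-\alpha$, and $+1$ at $1-\alpha$ and $1+\alpha-b$. Thus the integral also equals $-2(1-b)$.

It follows that $1-b\in t\mathbb Z$. But $0<1-b<t$ by Lemma 3.1, a contradiction. ∎

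The condition $1-b\in t\mathbb Z$ is a discrete counterpart of the one in [5]. For independent servers, $1-b=t$.

### 4.2 The tandem

Now let $p=1$, $\lambda_2=0$ and $\lambda=\lambda_1$. Then
$$\tilde\Delta(x)=(\lambda x^2-\theta x+\nu)^2-4\mu_1\mu_2x .$$
Put $\Omega=2\int_{x_2}^{x_3}\tilde\Delta^{-1/2}$ and $x_*=x(0)=\sqrt{(\mu_1y_2+\nu)/\lambda}$. The parametrization gives
$$t=\frac2\Omega\int_{x_2}^{x_*}\tilde\Delta^{-1/2},\qquad T=\frac2\Omega\int_{x_1}^{x_2}(-\tilde\Delta)^{-1/2}.$$
Let $\wp$ be the Weierstrass function with periods $t$ and $iT$, and define
$$w(x)=\wp\Big(\frac t2+\frac1\Omega\int_{x_2}^x\tilde\Delta^{-1/2}\Big).$$
Since $\wp(t-\omega)=\wp(\omega)$, the function $w$ is single-valued and meromorphic on $|x|<1/\rho_1$.

**Theorem 2.** *In the tandem with $\mu_1,\mu_2,\mu_{12}>0$, the total number of customers has generating function*
$$P(x,x)=\frac{m_1m_2}{m_1m_2+\lambda\mu_{12}(1-x)}\cdot\frac{w(x)-w(0)}{x\,(w(1)-w(0))}\cdot\frac{(x-1)\,w'(1)}{w(x)-w(1)}. \tag{4.1}$$
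*Moreover, $F(x)=(1-\rho_2x)P(x,x)$, and (3.1) and (3.2) then determine $P(x,y)$, which is D-algebraic.*

*Proof.* We use the invariant method of [1, 2].

**Step 1: An invariant.** Put $c(x)=m_1m_2+\lambda\nu(1-x)$. On $\mathcal E$ we have $\mu_2x+y(\mu_1y+\nu)=xy(\theta-\lambda x)$, and therefore
$$(\mu_2x+\nu y)(\mu_1y+\nu)=xy\,c(x),\qquad (y-x)(\mu_1y-\mu_2)=y(x-1)(m_2-\lambda x).$$
Since $R=(\mu_2x+\nu y)/(y-x)$, these identities give
$$I:=\frac{x\,c(x)}{(x-1)(m_2-\lambda x)}\,f=\frac{\mu_1y+\nu}{\mu_1y-\mu_2}\,Rf .$$
The first expression is invariant under $\omega\mapsto t-\omega$, and the second under $\omega\mapsto-\omega$. So $I$ is an even elliptic function with periods $t$ and $iT$.

**Step 2: Its poles.** The line $y=0$ and the line at infinity cut out $2X+U$ and $X+2Y$. Hence $\sigma=2\tau$. Since $t<b<1$, this gives $b=2t$, so $0<\alpha<t<\frac12$.

Take $r<1/\rho_2$ in the proof of Lemma 3.2. In $\mathcal X$, poles of $I$ occur only where $x=1$, that is, at $\alpha$ and $t-\alpha$. In $\mathcal Y_1$, they can occur only where $y=\mu_2/\mu_1$. As $H(1,y)=(y-1)(\mu_1y-\mu_2)$, these points are $\pm(t-\alpha)$.

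The two annuli cover $\mathcal F$, so all poles are congruent to $\pm\alpha$ modulo the periods. Since $F(1)>0$, the pole at $\alpha$ has the same order as that of $1/(x(\omega)-1)$. It is simple unless $\alpha=t/2$, when it is double. Thus $I$ has order two and is a Möbius function of $\wp$.

**Step 3: Identification.** The function $I$ vanishes at $x=0$ and has a simple pole in the variable $x$ at $x=1$. The value $w(0)$ is finite because it is taken on $\operatorname{Im}\omega=T/2$, and $w(1)=\wp(\alpha)$ is finite because $0<\alpha<t$. Hence, for a constant $C$,
$$I=C\,\frac{w(x)-w(0)}{w(x)-w(1)},\qquad w'(1)\ne0 .$$
Setting $y=x$ in (3.1) gives $F(x)=(1-\rho_2x)P(x,x)$, and $P(1,1)=1$ determines $C$. This proves (4.1).

The closure properties of D-algebraic functions apply to $w$, $F$ and $G$. By (3.1), $P$ is D-algebraic as well. ∎

Differentiating (4.1) at $x=1$ gives the mean.

**Corollary 4.1.** *Under the assumptions of Theorem 2,*
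$$E[N_1+N_2]=\frac{\lambda\mu_{12}}{m_1m_2}+\frac{w'(1)}{w(1)-w(0)}-\frac{w''(1)}{2w'(1)}-1 .$$

## 5 Impact of service-time dependence on tractability

### 5.1 An obstruction

The following argument goes back to Hölder's theorem on the Gamma function; see [6, 10] for its modern form. The alternatives in the statement correspond to the angle conditions of [2].

**Lemma 5.1.** *In the model of Section 3, suppose that $\tau$ has infinite order, that $\sigma\notin\mathbb Z\tau$, and that at least one of $2\sigma$ and $\delta$ lies outside $\mathbb Z\tau$. Then $M$ is not D-algebraic.*

*Proof.* Suppose it is. Let $k$ be the field of elliptic functions with periods 1 and $iT$. Put $\varphi=f'/f$ and $\psi=h'/h\in k$. By (3.3) and Lemma 3.2, the functions $\varphi,\dots,\varphi^{(d)}$ are algebraically dependent over $k$ for some $d$. Also
$$\varphi(\omega+t)=\varphi(\omega)+\psi(\omega).$$

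Let $\mathcal S$ act on $k[Z_0,\dots,Z_d]$ by shifting the coefficients by $t$ and replacing $Z_j$ by $Z_j+\psi^{(j)}$. It preserves the ideal of relations among the $\varphi^{(j)}$. Choose a monic relation $\Phi$ whose leading monomial is least in the degree-lexicographic order. Then $\mathcal S\Phi-\Phi$ is a relation with no monomial that large, so it vanishes.

The operator $\mathcal S$ commutes with each $\partial/\partial Z_j$. Differentiating $\Phi$ therefore gives an invariant polynomial $\sum_ja_jZ_j+a$ of degree exactly one. The $a_j$ are $t$-periodic, hence constant, because $t$ is irrational. Thus
$$\sum_ja_j\psi^{(j)}(\omega)=a(\omega)-a(\omega+t).$$

Let $e$ be the largest index with $a_e\ne0$. Sum the Laurent coefficients of order $-e-1$ over an orbit of $\omega\mapsto\omega+t$ in $\mathbb R/\mathbb Z$. The right side gives zero. The left side gives $(-1)^ee!\,a_e$ times the total order of $h$ on that orbit. So $h$ has total order zero on every such orbit.

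By Lemma 3.1(3), the multisets $\{\alpha,b-\alpha\}$ and $\{-\alpha,\alpha-b\}$ therefore agree modulo $\mathbb Z+t\mathbb Z$. Either $b$ lies in this group, or both $2\alpha$ and $2b$ do. Each case contradicts the hypotheses. ∎

**Example 5.1.** Take $\lambda_1=\mu_1=\mu_2=\mu_{12}=1$, $\lambda_2=\kappa=0$ and $p=\frac12$. This is a tandem in which half of the customers skip the second node.

The substitution $s=4-2y$, $v=2H_x$ turns $\mathcal E$ into
$$v^2=s^3-28s+52,$$
with origin $Y$. The points $\tau$, $2\tau$, $U=\tau-\sigma$ and $\delta=2A_1$ have $s$-coordinates $4$, $17$, $6$ and $12$.

The prime 13 has good reduction. Modulo 13, $\tau$ has order 3, and the group it generates contains neither $U$ nor $\delta$. Reduction at a good odd prime is injective on rational torsion [19, Chapter VII], and $3\tau\ne0$ over $\mathbb Q$. Hence $\tau$ has infinite order. By Lemma 5.1, the generating function of the second queue is not D-algebraic.

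### 5.2 Varying the dependence

When one joint rate varies with the marginal rates fixed, the kernels form a pencil
$$H_\varepsilon=H_0+\varepsilon L_1L_2L_3,$$
where $L_1,L_2,L_3$ are distinct lines. Let $k_0\subset\mathbb C$ be an algebraically closed field containing the coefficients. Let $\varepsilon$ be transcendental over $k_0$, and suppose that $\mathcal E=\{H_\varepsilon=0\}$ is smooth.

The *base points* are the intersections of $\mathcal E$ with the $L_i$. Call a line *special* if it is a component of a member of the pencil, including the member $L_1L_2L_3$. On a special line $L$ other than the $L_i$, the form $H_\varepsilon$ is a nonzero multiple of $L_1L_2L_3$. So $L$ cuts out on $\mathcal E$ the three base points $L\cap L_i$, counted with repetition.

**Lemma 5.2.** *Assign real weights $W$ to the base points so that every special line cuts out a divisor of the same total weight $W_0$. Then every principal divisor on $\mathcal E$ supported on the base points has weight zero.*

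*Proof.* The base points are defined over $k_0$, so such a divisor belongs to a function defined over $k_0(\varepsilon)$. The function field of $\mathcal E$ over $k_0(\varepsilon)$ is $k_0(x,y)$, with $\varepsilon=-H_0/(L_1L_2L_3)$. Write the function as $\prod_l\Phi_l^{e_l}$, where the $\Phi_l$ are distinct irreducible forms over $k_0$, $e_l\ne0$, and $\sum_le_l\deg\Phi_l=0$.

Suppose $H_0/(L_1L_2L_3)$ is nonconstant on some curve $\Phi_l=0$. Then it takes the value $-\varepsilon$ at a point of that curve which is not defined over $k_0$. This point lies on $\mathcal E$, is not a base point, and lies on no other $\Phi_l$. It would appear in the divisor, which is impossible.

So each $\Phi_l$ is a component of a member defined over $k_0$. It is a special line, a whole member, or a conic residual to a special line. Each such member cuts out the same divisor as $L_1L_2L_3$. Hence $\Phi_l$ cuts out weight $W_0\deg\Phi_l$, and the total weight is zero. ∎

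**Theorem 3.** *Consider a connected two-node feedforward Jackson network other than the tandem. If $\mu_{12}\in(0,\min(m_1,m_2))$ is transcendental over $\mathbb Q(\lambda_1,\lambda_2,p,m_1,m_2)$, then $M$ is not D-algebraic. In particular, this holds for all but countably many $\mu_{12}$.*

*Proof.* Here $\kappa=0$ and $H=H_0+\nu(q+py-x)(1-y)$. The three lines are the line at infinity, $u=1$ and $y=1$. They cut out
$$X+Y+Z,\qquad U+A_1+A_2,\qquad X+A_1+A_3,$$
where $Z=[\lambda_2:-\lambda_1:0]$. We have $Z=Y$ exactly when $\lambda_2=0$.

Consider any other special line. If it contains $X$, it is the tangent $y=0$ there, and its third point must be $U$. If it contains $A_1$, it is tangent there and passes through $Y$ or $Z$. Otherwise it contains $A_3$, one of $Y,Z$, and one of $U,A_2$. The choice $U$ is impossible, since the line $UA_3$ has positive finite slope.

Put $\chi=(m_2-\Lambda_2)/(m_1-\lambda_1)$ and $\ell=\Lambda_2/\lambda_1\ge p$. The gradient of $H$ at $A_1$ is $(m_1-\lambda_1)(-1,\,p-\chi)$, and $A_2=(q+p/\rho_2,\,1/\rho_2)$. These give the middle column of the table below.

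Assign the weights
$$W(X)=0,\quad W(Y)=1,\quad W(U)=\sqrt2,\quad W(Z)=\zeta,\quad W(A_1)=a,$$
and choose $W(A_2)$ and $W(A_3)$ so that all three $L_i$ have weight $1+\zeta$. The last column states when the further line has the same weight.

| Divisor | Can occur only if | Required equation |
|---|---|---|
| $2X+U$ | $p=1$ | $\zeta=\sqrt2-1$ |
| $2A_1+Y$ | $\chi=p$ | $2a=\zeta$ |
| $2A_1+Z$ | $\chi=\ell$ | $2a=1$ |
| $A_2+A_3+Y$ | $\chi=\ell/p$ | $2a=2+\zeta-\sqrt2$ |
| $A_2+A_3+Z$ | $\chi=1$ | $2a=1+2\zeta-\sqrt2$ |

There are three cases.

- If $\lambda_2=0$ and $p<1$, take $\zeta=1$. Rows 2 and 3 coincide, as do rows 4 and 5. The two pairs cannot both occur.
- If $\lambda_2>0$ and $p=1$, take $\zeta=\sqrt2-1$. Rows 2 and 5 agree, as do rows 3 and 4. The two pairs cannot both occur, since $\ell>1$.
- If $\lambda_2>0$ and $p<1$, only rows 3 and 5 can occur together. They agree for $\zeta=\sqrt2/2$.

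In each case a suitable $a$ exists. Since $W(\tau)=-1$ and $W(\sigma)=-\sqrt2$, Lemma 5.2 shows that $\tau$ and $\sigma$ are independent over $\mathbb Z$. Lemma 5.1 completes the proof. ∎

**Remark 5.1.** If $\lambda_1,\lambda_2,p,m_1,m_2$ are rational, only finitely many rational values of $\mu_{12}$ can give a D-algebraic $M$. For a non-split elliptic surface over $\mathbb Q$ with base $\mathbb P^1$, specialization of sections is injective at all but finitely many rational points [20, Theorem III.11.4]. Our surface is rational, hence non-split, so $\tau$ and $\sigma$ remain independent at those points.

In a line, every pair of adjacent nodes is arranged as a tandem, so Theorem 3 does not apply. The following auxiliary model takes its place.

**Lemma 5.3.** *Let $m_1,m_2,m_3>\lambda>0$. Let $\varepsilon\in(0,\min(m_1,m_3-\lambda))$ be transcendental over $\mathbb Q(\lambda,m_1,m_2,m_3)$. In the model of Section 3, take*
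$$p=1,\quad \lambda_2=\nu=0,\quad \kappa=\varepsilon\lambda/m_1,\quad \lambda_1=\lambda-\kappa,\quad \mu_1=m_2,\quad \mu_2=m_3-\varepsilon .$$
*Then $M$ is not D-algebraic.*

*Proof.* The model is stable. With $\xi=m_1/\lambda$, its kernel is
$$H=\lambda x^2y+m_2y^2+m_3x-(\lambda+m_2+m_3)xy+\varepsilon\,x(x/\xi-1)(1-y).$$
The lines $x=0$, $y=1$ and $x=\xi$ cut out
$$2U+Y,\qquad X+A_1+A_3,\qquad Y+A_4+A_5 .$$
Here $U=(0,0)$ and $A_3=(m_2/\lambda,1)$. The ordinates of $A_4$ and $A_5$ are the roots of
$$m_2y^2+\xi(m_1-\lambda-m_2-m_3)y+m_3\xi=0. \tag{5.1}$$

Any other special line passes through $Y$ or $U$. If it passes through $Y$, it is tangent there and cuts out $2Y+X$. If it passes through $U$, it also contains $X$, $A_1$ or $A_3$. It then meets $x=\xi$ at ordinate $0$, $\xi$ or $m_1/m_2$, respectively.

Substitution in (5.1) shows the following. The value $0$ is never a root. The value $\xi$ is a root only if $m_1=m_3$, and $m_1/m_2$ is a root only if $m_1\in\{m_2,m_3\}$. Also, 1 is a root only if $m_1=m_2$.

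Assign the weights
$$W(X)=-8,\quad W(Y)=4,\quad W(U)=-2,\quad W(A_1)=7,\quad W(A_3)=1 .$$
If $m_1\notin\{m_2,m_3\}$, put $W(A_4)=W(A_5)=-2$.

Otherwise, the two remaining points are $A_4=(\xi,m_1/m_2)$ and $A_5=(\xi,m_3/\lambda)$, which are distinct. Put $W(A_4)=1$ and $W(A_5)=-5$. This is consistent when $A_4=A_3$. The possible extra divisors $U+A_3+A_4$ and $U+A_1+A_5$ both have weight zero.

In either case, every special line has weight zero. We have $W(\tau)=-12$, $W(\sigma)=-6$ and $W(\delta)=6$. By Lemma 5.2, $\tau$ has infinite order and neither $\sigma$ nor $\delta$ lies in $\mathbb Z\tau$. Now apply Lemma 5.1. ∎

### 5.3 Networks of any size

**Theorem 4.** *Fix a connected feedforward Jackson network with $J\ge2$ nodes and $0<\rho_i<1$ for all $i$.*

1. *If it is the two-node tandem, then $P_\mu$ is D-algebraic for every $\mu\in\mathcal D$.*
2. *Otherwise, $P_\mu$ is not D-algebraic for Lebesgue-almost every $\mu\in\mathcal D$.*

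*Proof.* Part (1) is Theorem 2, together with Jackson's theorem at $\mu=0$. For part (2), Lemma 2.2 shows that one suitable $\mu\in\mathcal D$ is enough.

**Case I: The network is not a line.** Call an edge $i\to j$ *direct* if there is no longer path from $i$ to $j$. Call it *pure* if $p_{ij}=1$ and $\Lambda_j=\Lambda_i$.

Every node with an outgoing edge has a direct one, namely the edge to its first child in a topological order. If all direct edges were pure, then every edge would be the only outlet of its tail and the only input of its head. The connected network would be a line. So some direct edge $i\to j$ is not pure.

Let $\mu_{\{i,j\}}$ be the only nonzero joint rate. Consider the other nodes from which $i$ or $j$ can be reached. As the edge is direct, none of them can be reached from $i$ or $j$. They form an ordinary Jackson network, independent of the shocks at $i$ and $j$. In equilibrium, its streams into $i$ and $j$ are independent Poisson processes [13, Section 2.4].

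Therefore $(N_i,N_j)$ has the stationary law of the two-node network with
$$\lambda_1=\Lambda_i,\qquad p=p_{ij},\qquad \lambda_2=\Lambda_j-p_{ij}\Lambda_i .$$
This network is not the tandem. Choose the joint rate as in Theorem 3. The marginal of $N_j$ is then not D-algebraic, and by Properties 1 neither is $P_\mu$.

**Case II: The network is a line with $J\ge3$.** Let $\lambda$ be the arrival rate. Let $\mu_{\{1,3\}}=\varepsilon$, as in Lemma 5.3, be the only nonzero joint rate. Later nodes do not affect the first three, so we work with the stationary law $\pi$ of $(N_1,N_2,N_3)$.

We use an exponential change of measure, as is customary for large queues [15]. For $1<x<1/\rho_1$, define
$$\pi^x(k,l)=\frac{1-\rho_1x}{1-\rho_1}\sum_nx^n\pi(n,k,l).$$
Since $N_1$ is geometric, this is a mixture of the conditional laws of $(N_2,N_3)$ given $N_1$.

These laws are tight. To see this, let $N_3'$ be the length of the third queue when server 3 ignores the joint shocks. Then $N_3\le N_3'$ under the natural coupling. The triple $(N_1,N_2,N_3')$ is a stable Jackson line with rates $m_1,m_2,m_3-\varepsilon$. In equilibrium, $(N_2,N_3')$ is therefore independent of $N_1$, which gives tightness.

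Let $g(k,l)$ be finitely supported. Let $T_S$ be the effect of shock $S$ on $(N_2,N_3)$ when server 1 is busy. For $n\ge1$, the generator maps $x^ng$ to $x^nQ^xg$, where
$$Q^xg=\lambda(x-1)g+\sum_{S\ni1}\mu_S\big(x^{-1}g\circ T_S-g\big)+\sum_{S\not\ni1}\mu_S\big(g\circ T_S-g\big).$$
The stationary mean of the generator applied to $x^{N_1}g$ is zero, because $E[x^{N_1}]<\infty$. The states with $n=0$ contribute a bounded error. After normalization, this gives
$$\pi^x(Q^xg)=O(1-\rho_1x).$$

At $x=1/\rho_1$ we have $\lambda(x-1)=m_1(1-\rho_1)$. Hence $Q^{1/\rho_1}$ is the Markov generator in which the rates of all shocks involving server 1 are multiplied by $\rho_1$. This is exactly the model of Lemma 5.3.

Every limit point of $\pi^x$ as $x\uparrow1/\rho_1$ solves the balance equations of that model. So $\pi^x$ converges to its stationary law. In particular, coefficientwise in $y$,
$$\frac{1-\rho_1x}{1-\rho_1}\,P_\mu(x,1,y,1,\dots,1)\longrightarrow M(y),$$
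where $M$ is the series in Lemma 5.3.

The series $P_\mu$ converges for $|z_1|<1/\rho_1$ and $|z_k|<1$, $k\geq2$. If it satisfied an equation of complexity at most $d$ in $z_3$, Properties 1 would place every series on the left in $\mathcal A_d$. The limit $M$ would also lie in $\mathcal A_d$, contradicting Lemma 5.3. ∎

## 6 Concluding remarks

The Markov property established in [21] extends to networks, but its geometric solution does not. Among stable connected feedforward networks with at least two nodes, the two-node tandem has a solution in elliptic functions. For every other one, almost every Marshall–Olkin dependence puts the generating function outside the D-algebraic class. Since the result holds almost everywhere, it includes arbitrarily weak dependence.

The theorem does not exclude contour-integral representations or efficient numerical methods. It also leaves a null set of parameters undecided, and this set contains solvable cases such as the Jackson network itself. We have not treated networks with feedback, or networks whose components interact only through shocks.
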